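\documentclass[a4paper,11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=27mm]{geometry}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal H}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\II}{\mathbb I}
\newcommand{\JJ}{\mathbb J}
\newcommand{\KK}{\mathbb K}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\scal}[2]{\langle #1\mid #2\rangle}
\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{model}[theorem]{Model}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}
\title{\sffamily A Secant Proof of the Lipschitz Certificate for
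Layered Networks with Averaged Activation Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Combettes and Pesquet obtained an explicit Lipschitz constant for
networks which alternate affine operators and averaged operators on
Hilbert spaces. We give a proof of their theorem, in its full
generality, which takes a few lines. Between two given points, the
increment of a nonexpansive operator is reproduced by a linear
operator whose rank and norm are at most one. Once two inputs are
fixed, the network can therefore be treated as a product of linear
operators, and the constant is read off by multiplying out this
product. No derivatives, auxiliary networks, or recurrences between
constants are needed. The argument also shows that the worst
activation operators for given weights can be sought among linear
ones. A short proof of the sharper bound for separable activation
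operators is included.
\end{abstract}

\section{Introduction}

A standard way of certifying that a neural network $T$ withstands
perturbations of its input is to exhibit a number $\theta$ such that
\begin{equation}
\|Tx-Ty\|\leq\theta\|x-y\|
\end{equation}
for all inputs $x$ and $y$ \cite{Scam18,Szeg13}. Combettes and
Pesquet \cite{CP} found such a certificate under an assumption which
most activation operators satisfy, namely averagedness. An operator
is \emph{nonexpansive} if it is $1$-Lipschitzian, and it is
\emph{$\alpha$-averaged}, with $\alpha\in[0,1]$, if it has the form
$(1-\alpha)\Id+\alpha Q$ with $Q$ nonexpansive. Their setting is the
following.

\begin{model}
\label{m:1}
The data are an integer $m\geq 2$, real Hilbert spaces
$\HH_0,\ldots,\HH_m$ and, for $1\leq i\leq m$, a bounded linear
operator $W_i\colon\HH_{i-1}\to\HH_i$, a vector $b_i\in\HH_i$, a
number $\alpha_i\in[0,1]$, and a nonexpansive operator
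$Q_i\colon\HH_i\to\HH_i$. The network is
\begin{equation}
T=T_m\circ\cdots\circ T_1,\quad\text{with}\quad
T_ix=R_i(W_ix+b_i)\quad\text{and}\quad
R_i=(1-\alpha_i)\Id+\alpha_iQ_i.
\end{equation}
\end{model}

Treating the layers one at a time gives the constant
$\|W_m\|\cdots\|W_1\|$. The main result of Combettes and Pesquet,
\cite[Theorem~4.2]{CP}, lowers it to a number $\theta_m$ obtained by
cutting $W_m\cdots W_1$ into consecutive blocks, multiplying the
norms of the blocks, and taking a weighted mean over all the ways of
cutting.

We are aware of three routes to this constant. The proof in
\cite[Section~B.6]{CP} is an induction on the depth. A second route
unrolls the network into a sum and estimates the layers recursively.
It appears in \cite[Lemmas~3.3 and~3.7]{CPvi} for
$\alpha_i\equiv 1/2$, and in \cite[Section~3.1]{Fazl23} for
componentwise activation operators. The third and most direct one is
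due to Pintore and Despr\'es \cite[Section~2.1]{Pint24}, who write
the Jacobian of $T$ as a product of matrices and expand it. Their
proof is confined to finite-dimensional spaces and to componentwise
activation operators with $\alpha_i\equiv 1/2$, and it reaches the
product through the calculus of nonsmooth Lipschitzian maps.

The point of the present paper is that a product of linear operators
is available for free throughout Model~\ref{m:1}, provided that one
uses secants of rank one instead of Jacobians. This has the following
consequences.
\begin{itemize}
\item
The full theorem follows from the Cauchy--Schwarz inequality, the
distributive law, and the basic properties of the operator norm.
\item
The best constant which depends only on the weights and on the
parameters $\alpha_i$ is determined by linear activation operators.
\item
The general bound and the refined bound of \cite[Theorem~5.2]{CP}
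for separable activation operators are proved by the same two steps.
\end{itemize}
Each of the two steps has a history. Mapping a vector onto a shorter
one by a rank-one contraction, and replacing a nonlinearity by a
family of linear operators, are standard devices in robust control
\cite{Boyd94,Pack93}. Diagonal secants of separable activation
operators appear in \cite[Lemma~A.3]{CP}. The expansion of the
product is that of \cite{Pint24}, and it is also indicated for
diagonal operators in \cite[Section~B.9]{CP}. What is added here is
the use of the rank-one secant, which makes this expansion a complete
proof of the general theorem.

Section~\ref{sec:2} shows the argument on three layers. The general
statements are in Section~\ref{sec:3}, and Section~\ref{sec:4} deals
with separable activation operators. The proofs are in the appendices
and use none of the cited works. That of the main theorem consists of
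Appendix~\ref{app:A} and Section~\ref{app:B1}.

\section{Preview of the argument on three layers}
\label{sec:2}

Take $m=3$ and $\alpha_1=\alpha_2=1/2$, as in a ReLU network. The
constant to be obtained is
\begin{equation}
\label{e:theta3}
\theta_3=\frac14\big(\|W_3W_2W_1\|+\|W_3W_2\|\,\|W_1\|
+\|W_3\|\,\|W_2W_1\|+\|W_3\|\,\|W_2\|\,\|W_1\|\big).
\end{equation}
Its form suggests multiplying out
$\frac14W_3(\Id+Q_2)W_2(\Id+Q_1)W_1$. This is not legitimate, since
$Q_2$ is not linear. Let us, however, fix two inputs $x$ and $y$.
Then $Q_i$ is evaluated at only two points, say $x_i$ and $y_i$.
Since $Q_ix_i-Q_iy_i$ is no longer than $x_i-y_i$, it is the image of
$x_i-y_i$ under a linear operator $L_i$ with $\|L_i\|\leq 1$. The
biases cancel in the differences, and the two vectors which enter
$R_3$ differ by
\begin{align}
x_3-y_3&=\tfrac14W_3(\Id+L_2)W_2(\Id+L_1)W_1(x-y)\nonumber\\
&=\tfrac14\big(W_3W_2W_1+W_3W_2L_1W_1+W_3L_2W_2W_1
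+W_3L_2W_2L_1W_1\big)(x-y).
\label{e:three}
\end{align}
The norms of these four operators are bounded by the four terms of
\eqref{e:theta3}. Hence
$\|Tx-Ty\|\leq\|x_3-y_3\|\leq\theta_3\|x-y\|$.

\begin{example}
Let all the spaces be $\RR$, with $W_1=W_3=1$, $W_2=-1$, zero biases,
and ReLU activations, so that $Q_i=|\cdot|$. Then $T=0$. The formal
expansion with the operators $Q_i$ would give the wrong value
$(|x|-x)/4$ for the input of $R_3$. On the other hand, for $x=-1$ and
$y=0$, we can take $L_1=-1$ and $L_2=0$, and \eqref{e:three}
correctly gives $x_3-y_3=0$.
\end{example}

\section{Lipschitz constants for general layered networks}
\label{sec:3}

Compositions of linear operators are written as products.

\begin{notation}
\label{n:1}
Put $\II=\{1,\ldots,m-1\}$ and, for $0\leq i<j\leq m$, put
$W_{j,i}=W_j\cdots W_{i+1}$. To a subset $\JJ=\{j_1<\cdots<j_k\}$ of
$\II$ we attach
\begin{equation}
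\beta_\JJ=\prod_{j\in\JJ}\alpha_j
\prod_{j\in\II\smallsetminus\JJ}(1-\alpha_j)
\quad\text{and}\quad
\sigma_\JJ=\|W_{m,j_k}\|\,\|W_{j_k,j_{k-1}}\|\cdots\|W_{j_1,0}\|,
\end{equation}
with $\sigma_\varnothing=\|W_{m,0}\|$. Given bounded linear operators
$\Lambda_i\colon\HH_i\to\HH_i$ $(i\in\II)$, we write
\begin{equation}
M(\Lambda_1,\ldots,\Lambda_{m-1})
=W_m\Lambda_{m-1}W_{m-1}\cdots\Lambda_1W_1.
\end{equation}
\end{notation}

\begin{theorem}[{Combettes and Pesquet \cite[Theorem~4.2]{CP}}]
\label{t:1}
In Model~\ref{m:1}, all $x$ and $y$ in $\HH_0$ satisfy
\begin{equation}
\label{e:theta}
\|Tx-Ty\|\leq\theta_m\|x-y\|,\quad\text{where}\quad
\theta_m=\sum_{\JJ\subset\II}\beta_\JJ\sigma_\JJ.
\end{equation}
\end{theorem}

In \cite{CP}, the same sum is grouped according to the cardinality of
$\JJ$. Since the weights $\beta_\JJ$ add up to $1$ and
$\sigma_\JJ\leq\|W_m\|\cdots\|W_1\|$, we have
$\theta_m\leq\|W_m\|\cdots\|W_1\|$.

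\begin{remark}
Here is what the secant removes from each of the earlier arguments.
\begin{enumerate}
\item
In \cite{CP}, the induction hypothesis is applied to two auxiliary
networks, one truncated and one with its last two weights merged. The
two resulting sums are then reindexed and recombined by means of a
recurrence for the coefficients $\beta_\JJ$. Our proof involves one
network and one sum, and it produces the formula for $\theta_m$
instead of verifying it.
\item
The route of \cite{CPvi,Fazl23} requires an unrolling identity, an
induction on the estimates for the intermediate layers and, to arrive
at \eqref{e:theta}, the solution of the resulting recurrence (see
\cite[Proposition~4.3(v)]{CP}). None of these steps is needed here.
\item
In \cite{Pint24}, the expansion is preceded by Rademacher's theorem,
a chain rule for nonsmooth maps, and the passage from a bound on the
Jacobian to a bound on increments. All three are replaced by the
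formula \eqref{e:secant}, and the restrictions on the dimension and
on the activation operators disappear with them. Note that the chain
rule cannot be applied as it stands in Model~\ref{m:1}: if
$W_1\colon\xi\mapsto(\xi,\xi)$, $b_1=0$, and $R_1$ sorts the two
coordinates, then $R_1$ is differentiable at none of the points which
it receives.
\end{enumerate}
\end{remark}

The proof also shows that nothing is lost in passing to secants.

\begin{proposition}
\label{p:1}
In Model~\ref{m:1}, keep the weights, the biases, and the parameters
$\alpha_i$ fixed. Let $\kappa_m$ be the supremum of
$\|M(\Lambda_1,\ldots,\Lambda_{m-1})\|$ over the operators
$\Lambda_i=(1-\alpha_i)\Id+\alpha_iL_i$ such that $L_i$ is linear,
has rank at most one, and satisfies $\|L_i\|\leq 1$. Then $\kappa_m$
is the least nonnegative number which is a Lipschitz constant of $T$
for every choice of $Q_1,\ldots,Q_m$.
\end{proposition}

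\begin{remark}
The scalar product serves only to provide, for $u\neq 0$, a linear
functional of norm $1/\|u\|$ which takes the value $1$ at $u$. The
Hahn--Banach theorem provides one in any real normed space. The
proofs of Theorem~\ref{t:1} and Proposition~\ref{p:1} therefore apply
in such spaces, nonexpansiveness being understood for the given
norms. This covers the $\ell^p$ version of \eqref{e:theta} in
\cite{Pint24}: if $R$ acts componentwise with slopes in $[0,1]$, then
$2R-\Id$ is nonexpansive for every $\ell^p$ norm.
\end{remark}

\section{Networks with separable activation operators}
\label{sec:4}

If the activation operators act coordinate by coordinate, the secants
can be taken to be diagonal. This leads to the second theorem of
\cite{CP}.

\begin{notation}
For $i\in\II$, suppose that $\HH_i$ has an orthonormal basis
$(e_{i,k})_{k\in\KK_i}$ with $\KK_i\subset\NN$. We denote by
$\mathcal D_i$ the set of bounded linear operators on $\HH_i$ which
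are diagonal in this basis, with diagonal entries in
$\{1-2\alpha_i,1\}$, and we put
\begin{equation}
\vartheta_m=\sup_{\Lambda_1\in\mathcal D_1,\ldots,
\Lambda_{m-1}\in\mathcal D_{m-1}}
\|M(\Lambda_1,\ldots,\Lambda_{m-1})\|.
\end{equation}
\end{notation}

\begin{theorem}[{Combettes and Pesquet \cite[Theorem~5.2]{CP}}]
\label{t:2}
In Model~\ref{m:1}, suppose that, for each $i\in\II$,
\begin{equation}
R_i\colon x\mapsto\sum_{k\in\KK_i}
\varrho_{i,k}\big(\scal{x}{e_{i,k}}\big)e_{i,k},
\end{equation}
where the functions $\varrho_{i,k}\colon\RR\to\RR$ are
$\alpha_i$-averaged and vanish at $0$. Then
\begin{enumerate}
\item
$T$ is $\vartheta_m$-Lipschitzian;
\item
$\|W_m\cdots W_1\|\leq\vartheta_m\leq\theta_m$.
\end{enumerate}
\end{theorem}

\begin{remark}
The diagonal secants used for (i) are those of \cite[Lemma~A.3]{CP}.
Their entries lie in $[1-2\alpha_i,1]$, and \cite{CP} passes to the
endpoints through a lemma on separately convex functions. We use
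binary expansions instead. This handles infinite bases directly, for
which finite convex combinations of elements of $\mathcal D_i$ do not
suffice, as they have only finitely many distinct diagonal entries.
\end{remark}

\section{Conclusion}

A Lipschitz inequality involves two inputs at a time and, on two
points, a nonexpansive operator agrees with an affine nonexpansive
one. The theorem of Combettes and Pesquet thus reduces to its linear
case, in which it is the triangle inequality applied to an expanded
product. By Proposition~\ref{p:1}, improving on $\theta_m$ under the
same hypotheses is a problem about linear operators alone.

\appendix

\section{Technical lemmas}
\label{app:A}

\begin{lemma}
\label{l:1}
Let $Q$ be a nonexpansive operator on a real Hilbert space $\HH$, and
let $p$ and $q$ be in $\HH$. Then $Qp-Qq=L(p-q)$ for some linear
operator $L\colon\HH\to\HH$ of rank at most one with $\|L\|\leq 1$.
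\end{lemma}
\begin{proof}
If $p=q$, take $L=0$. Otherwise, take
\begin{equation}
\label{e:secant}
L\colon z\mapsto\frac{\scal{z}{p-q}}{\|p-q\|^2}\,(Qp-Qq).
\end{equation}
By the Cauchy--Schwarz inequality,
$\|L\|\leq\|Qp-Qq\|/\|p-q\|\leq 1$.
\end{proof}

\begin{lemma}
\label{l:2}
For $i\in\II$, let $\Lambda_i=(1-\alpha_i)\Id+\alpha_iL_i$, where
$L_i\colon\HH_i\to\HH_i$ is linear and $\|L_i\|\leq 1$. Then
$\|M(\Lambda_1,\ldots,\Lambda_{m-1})\|\leq\theta_m$.
\end{lemma}
\begin{proof}
Multiply out the product, and label each term by the set
$\JJ=\{j_1<\cdots<j_k\}$ of indices $i$ at which $\alpha_iL_i$ is
selected:
\begin{equation}
M(\Lambda_1,\ldots,\Lambda_{m-1})=\sum_{\JJ\subset\II}\beta_\JJ\,
W_{m,j_k}L_{j_k}W_{j_k,j_{k-1}}\cdots L_{j_1}W_{j_1,0},
\end{equation}
the term for $\JJ=\varnothing$ being $\beta_\varnothing W_{m,0}$. The
term labeled $\JJ$ has norm at most $\beta_\JJ\sigma_\JJ$.
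\end{proof}

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{t:1}}
\label{app:B1}

Fix $x$ and $y$ in $\HH_0$. Let $x_i$ be the vector which enters
$R_i$ when the input is $x$, that is, $x_1=W_1x+b_1$ and
$x_{i+1}=W_{i+1}R_ix_i+b_{i+1}$. Define $y_i$ likewise. For
$i\in\II$, let $L_i$ be given by Lemma~\ref{l:1} for $Q_i$, $x_i$,
and $y_i$, and put $\Lambda_i=(1-\alpha_i)\Id+\alpha_iL_i$. Then
\begin{equation}
\label{e:1}
(\forall i\in\II)\quad R_ix_i-R_iy_i=\Lambda_i(x_i-y_i).
\end{equation}
Thus $x_1-y_1=W_1(x-y)$ and
$x_{i+1}-y_{i+1}=W_{i+1}\Lambda_i(x_i-y_i)$. Since $R_m$ is
nonexpansive, it follows that
\begin{equation}
\label{e:2}
\|Tx-Ty\|\leq\|x_m-y_m\|=\|M(\Lambda_1,\ldots,\Lambda_{m-1})(x-y)\|.
\end{equation}
By Lemma~\ref{l:2}, the right-hand side is at most $\theta_m\|x-y\|$.
\qed

\subsection{Proof of Proposition~\ref{p:1}}

The operators $\Lambda_i$ in \eqref{e:2} are among those which define
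$\kappa_m$. Hence $T$ is $\kappa_m$-Lipschitzian for every choice of
$Q_1,\ldots,Q_m$. Conversely, given $(L_i)_{i\in\II}$ as in the
statement, choose $Q_i=L_i$ for $i\in\II$, and $Q_m=\Id$. Then $T$ is
affine with linear part $M(\Lambda_1,\ldots,\Lambda_{m-1})$, so each
of its Lipschitz constants is at least the norm of this operator. A
constant valid for all choices is therefore at least $\kappa_m$.
\qed

\subsection{Proof of Theorem~\ref{t:2}}

(i): Fix $x$ and $y$, and define $x_i$ and $y_i$ as in
Section~\ref{app:B1}. The difference quotients of an
$\alpha_i$-averaged function on $\RR$ lie in $[1-2\alpha_i,1]$.
Hence, for $i\in\II$ and $k\in\KK_i$, there is $\tau_{i,k}\in[0,1]$
such that
\begin{equation}
\scal{R_ix_i-R_iy_i}{e_{i,k}}
=(1-2\alpha_i\tau_{i,k})\scal{x_i-y_i}{e_{i,k}}.
\end{equation}
So \eqref{e:1}, and with it \eqref{e:2}, holds for the diagonal
operators $\Lambda_i$ with entries
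$(1-2\alpha_i\tau_{i,k})_{k\in\KK_i}$. Write
$\tau_{i,k}=\sum_{n\geq 1}2^{-n}\delta_{i,k,n}$ with
$\delta_{i,k,n}\in\{0,1\}$, and let $\Lambda_{i,n}\in\mathcal D_i$
have entries $(1-2\alpha_i\delta_{i,k,n})_{k\in\KK_i}$. Then
$\Lambda_i=\sum_{n\geq 1}2^{-n}\Lambda_{i,n}$, and the series
converges absolutely in operator norm because
$\|\Lambda_{i,n}\|\leq 1$. Multiplying out gives
\begin{equation}
M(\Lambda_1,\ldots,\Lambda_{m-1})
=\sum_{n_1,\ldots,n_{m-1}\geq 1}2^{-(n_1+\cdots+n_{m-1})}
M(\Lambda_{1,n_1},\ldots,\Lambda_{m-1,n_{m-1}}).
\end{equation}
The coefficients add up to $1$, so this operator has norm at most
$\vartheta_m$. The claim now follows from \eqref{e:2}.

(ii): The first inequality holds because $\Id\in\mathcal D_i$. Every
element of $\mathcal D_i$ has the form $(1-\alpha_i)\Id+\alpha_iL_i$,
where $L_i$ is diagonal with entries $\pm1$. Lemma~\ref{l:2}
therefore gives the second one.
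\qed

\end{document}
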